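# The Kernel Changes the Rate in Varying-Coefficient Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case integrated prediction error of local penalized splines in the varying-coefficient functional linear model. The curves are centred and bounded, the index is uniform, and the slope lies in a Sobolev ball. The slope and the conditional covariance are Hölder functions of the index. For even log-concave kernels and deterministic tuning, we prove that the estimator can reach the minimax rate if and only if the logarithm of the kernel is Lipschitz. This excludes compactly supported kernels. The uniform, Epanechnikov and biweight kernels lose three different powers of the sample size, and the Gaussian kernel loses a power of its logarithm. All these powers are determined exactly.

**Short title :** Kernels in Varying-Coefficient Functional Regression

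**Keywords :** Conditional Covariance Operator, Kernel Weights, Lower Bound, Minimax Rate, Penalized Splines.

## 1 Introduction

The prediction problem is well understood in functional linear regression. Penalized splines were analysed by Cardot *et al.* (2003), and optimal rates for smoothing splines were obtained by Crambes *et al.* (2009). Following Hastie and Tibshirani (1993), Cardot and Sarda (2008) let the slope depend on a real index $Z$. They localized the spline criterion with a compactly supported kernel and proved consistency at a given value of the index. Wu *et al.* (2010) proved consistency of a two-step procedure for sparse curves and functional responses. We ask how fast the local spline estimator can converge when it is tuned as well as possible.

Cardot and Sarda (2008, section 2.1) regard the kernel as secondary to the bandwidth, as is customary. In scalar smoothing the shape of a positive kernel only affects constants (Fan and Gijbels, 1996; Armstrong and Kolesár, 2020). Those constants may favour kernels with unbounded support at a boundary (Imai and Okamoto, 2023). Still, the uniform kernel attains the optimal integrated rate for Lipschitz regression functions under any bounded design (Györfi *et al.*, 2002, Theorem 5.2). For regularized methods in Hilbert spaces, optimal rates are known when localization uses a fixed partition (Meister and Steinwart, 2016; Mücke, 2019), and consistency is known for moving neighbourhoods (Hable, 2013). We show that with moving weights and a functional predictor, the exponent of the rate depends on the kernel. We know of no earlier result of this kind.

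Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe $n$ independent copies of $(X,Z,Y)$, where

$$Y=\langle\alpha_Z,X\rangle+\varepsilon .$$

Write $\Gamma_z=\mathbb E(X\otimes X\mid Z=z)$ and $\|\beta\|_z^2=\langle\Gamma_z\beta,\beta\rangle$. Fix an integer $m\ge0$ and reals $0<\tau\le s\le1$. On the Sobolev space $W^m$ put $J(\beta)=\|\beta\|^2+\|\beta^{(m)}\|^2$. We denote by $\mathcal P$ the class of models such that, for all $z,u\in[0,1]$:

- **(A.1)** $Z$ is uniform on $[0,1]$, $\|X\|\le1$ and $\mathbb E(X\mid Z)=0$;
- **(A.2)** $|\varepsilon|\le1$, $\mathbb E(\varepsilon\mid X,Z)=0$ and $\mathrm{Var}(\varepsilon\mid Z)$ is constant;
- **(A.3)** $\|\Gamma_z-\Gamma_u\|_{HS}\le|z-u|^\tau$, in Hilbert–Schmidt norm;
- **(A.4)** $J(\alpha_z)\le1$ and $\|\alpha_z-\alpha_u\|_u\le|z-u|^s$.

No condition bears on the eigenvalues. The cross-covariance $\Gamma_z\alpha_z$ is $\tau$-Hölder, so hypotheses (H.1)–(H.4) of Cardot and Sarda (2008), read in the Hilbert norms, hold at interior points. We average their conditional error over the index, which gives the loss

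$$\int_0^1\|\widehat\alpha_z-\alpha_z\|_z^2\,dz. \tag{1}$$

This is the excess prediction error for a new observation.

The rates are given in section 2 and two consequences for implementation in section 3. Section 4 describes the example behind the lower bounds, and section 5 lists what remains open. All proofs are in the Appendix.

## 2 Accuracy of local penalized splines

### 2.1 Estimator and kernels

Let $S_k$ be the space of splines of fixed degree $q\ge m$ with $k$ equispaced interior knots, and let $S_\infty=W^m$. With $K_i=K((Z_i-z)/h)$ and $w_i=K_i/\sum_{i'}K_{i'}$, the estimator is

$$\widehat\alpha_z=\arg\min_{\beta\in S_k}\ \sum_{i=1}^n w_i\,(Y_i-\langle\beta,X_i\rangle)^2+\ell J(\beta), \tag{2}$$

and $\widehat\alpha_z=0$ if all $K_i$ vanish. This is criterion (12) of Cardot and Sarda (2008) with two changes. The conditional means are known to be zero. Polynomials are penalized too, which ensures a unique solution, as in Crambes *et al.* (2009). For $m=0$ and $k=\infty$ it is local ridge regression.

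Throughout, a *kernel* is an even, integrable, log-concave function with $K(0)=1$ and support $[-1,1]$ or $\mathbb R$. It has *edge order* $\delta\ge0$ if its support is $[-1,1]$ and $K(v)\asymp(1-|v|)^\delta$ on $(-1,1)$.

A *tuning* is a deterministic sequence $(h,\ell,k)$ with $h\to0$, $nh\ge1$, $0<\ell\le1$ and $1\le k\le\infty$. Let $R_n$ be the supremum over $\mathcal P$ of the expected loss (1) of estimator (2). The *best rate* of a kernel is $r_n$ if $\liminf R_n/r_n>0$ for every tuning and $R_n=O(r_n)$ for some tuning.

### 2.2 Rates of convergence

Put

$$\kappa=\frac1{2m+1},\qquad b=1+2s\kappa,\qquad\rho=\frac{2s}{2s+b}.$$

**Theorem 2.1** *The minimax expected loss over $\mathcal P$, among all estimators, is of order $n^{-\rho}$. If $\log K$ is Lipschitz on $\mathbb R$, the best rate of $K$ is $n^{-\rho}$. For every other kernel and every tuning, $n^{\rho}R_n\to\infty$.*

The value of $\rho$ is the usual anisotropic combination of the two regularities. The point of the theorem is the condition on $K$. The next result gives the exact cost of violating it for the standard kernels.

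**Theorem 2.2** *The best rate of a kernel of edge order $\delta$ is $n^{-\rho_\delta}$, where*

$$\rho_\delta=\frac a{a+b}<\rho,\qquad a=2s-(2s-\tau)\theta,\qquad\theta=\frac1{2m+1+\tau+\delta}.$$

*The best rate of the Gaussian kernel is $n^{-\rho}(\log n)^{(1-\rho)/2}$.*

These rates are attained with $\ell=h^{2s}$, a suitable $h$, and $k=\infty$. When $m\ge1$, any $k\ge\ell^{-1/(2m)}$ can be used.

| Kernel | $m=0$ | $m=2$ |
|---|---|---|
| Uniform | $n^{-1/3}$ | $n^{-55/97}$ |
| Epanechnikov, triangular | $n^{-5/14}$ | $n^{-65/114}$ |
| Biweight | $n^{-7/19}$ | $n^{-75/131}$ |
| Gaussian | $n^{-2/5}(\log n)^{3/10}$ | $n^{-10/17}(\log n)^{7/34}$ |
| Laplace, logistic (minimax) | $n^{-2/5}$ | $n^{-10/17}$ |

Table 1: Best rates for $s=\tau=1$.

For $m=0$ and the uniform kernel, $\rho_0=\tau/(2\tau+1)$ whatever $s$ is. This exponent tends to zero with $\tau$, whereas $\rho$ does not depend on $\tau$. It is also the exponent obtained by minimizing

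$$\ell+\ell^{-1}\big(h^{2\tau}+(nh)^{-1}\big).$$

The final pointwise bound of Cardot and Sarda (2008) reduces to this expression when knots and logarithms are disregarded. In this case, therefore, the exponent produced by their argument cannot be improved, even after averaging over $z$ and assuming that the slope is Lipschitz in $z$.

## 3 Some consequences for implementation

### 3.1 Fitting at fewer points

Divide $[0,1]$ into $\lceil4/h\rceil$ equal intervals $I$. For $u\in I$, let $\widetilde\alpha_u$ be estimator (2) computed at the midpoint of $I$.

**Proposition 3.1** *Take $h=n^{-1/(2s+b)}$, $\ell=h^{2s}$ and $k=\infty$. For every kernel, the expected loss of $\widetilde\alpha$ is $O(n^{-\rho})$ uniformly over $\mathcal P$.*

This agrees with the results on partitions quoted above. Combined with Theorem 2.2, it shows that with the Epanechnikov kernel, refitting at each new value of the index is polynomially worse, in the worst case, than reusing a fit made nearby.

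### 3.2 Selecting the tuning parameters from the data

Cardot and Sarda (2008) select $h$ and $\ell$ by cross-validation. On a grid of subpolynomial size, such as a geometric grid, no selection rule restores the exponent.

**Theorem 3.2** *Let $K$ have edge order $\delta$, let $k=\infty$ and fix $\eta\in(0,1)$. Let $\mathcal G_n\subset[n^{-1},n^{-\eta}]\times(0,1]$ be a deterministic set of $n^{o(1)}$ pairs $(h,\ell)$. There are models $P_n\in\mathcal P$ under which, with probability tending to one,*

$$\min_{(h,\ell)\in\mathcal G_n}\int_0^1\|\widehat\alpha_z-\alpha_z\|_z^2\,dz\ \ge\ n^{-\rho_\delta-o(1)} .$$

## 4 An unfavourable model

We describe the example informally, for $m=0$ and a compactly supported kernel. Take orthonormal curves $e_0,\dots,e_N$ and a constant slope proportional to $e_0$. Cut an interval of length $h$ into $N$ cells. Curves of three kinds occur.

- When $Z$ is in cell $j$, the curve is $\pm e_j$ with probability about $N\ell$. Averaged over a window, these observations have weight about $\ell$, the same as the penalty.
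- Some curves are proportional to $e_0+\dots+e_N$. They reveal the sum of the coordinates of the slope.
- The remaining curves reveal that coordinate $j$ is zero, but they occur just outside the windows centred in cell $j$.

A window centred in cell $j$ thus rules out every coordinate except $0$ and $j$. The penalty divides the observed sum between these two. The estimator then errs in the very direction that matters in cell $j$, and its loss is of order $N\ell$ instead of $\ell$. This happens in all cells at once, so integration over $z$ does not remove it.

The number $N$ is limited by the weight that an observation gains when the window moves by one cell. This is how the edge of the kernel enters the rate. If $\log K$ is Lipschitz, such a move changes every weight by a factor $1+O(1/N)$, and the construction breaks down.

## 5 Concluding remarks

The results are worst-case statements, and the unfavourable models depend on $n$ and on the tuning or the grid. They do not say that the Epanechnikov kernel performs poorly on a given data set. They do give two inexpensive safeguards: a Laplace kernel, or the piecewise constant fit of section 3.1. The upper bounds for these two procedures use (A.3) only through the continuity of the moments.

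We have not treated a bandwidth selected over a continuum, estimated conditional means, or the conditional principal components estimator. The exponents for a multivariate index are also open.

## Appendix : proofs

### Notations and preliminary results

Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $m,s,\tau,q,K$. A kernel is nonincreasing on $[0,\infty)$, positive on $(-1,1)$, and decays at least exponentially.

For $m\ge1$ we use two standard facts on equispaced splines (Schumaker, 2007, chapter 6). There is a linear map $\Pi_k:W^m\to S_k$ with

$$\|\beta-\Pi_k\beta\|^2\lesssim k^{-2m}J(\beta),\qquad J(\Pi_k\beta)\lesssim J(\beta),$$

and the inverse inequality $J(\beta)\lesssim k^{2m}\|\beta\|^2$ holds on $S_k$. We let $\Pi_\infty$ be the identity.

Each $S_k$ has a basis $(e_j)$ that is orthonormal in $H$, orthogonal for $J$, and such that

$$1\le\mu_j:=J(e_j)\asymp j^{2m}. \tag{3}$$

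This is trivial for $m=0$ and classical for $k=\infty$. For finite $k$, the lower bound follows from the min-max principle. So does the upper bound for $j\le ck$, on applying $\Pi_k$ to the first $j$ basis functions of $S_\infty$. For $j>ck$ it follows from the inverse inequality.

We also use a consequence of Bernstein's inequality for operators (Minsker, 2017, section 3). Let $\xi_i$ be independent centred self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|_{op}\le v$. If $\sum\mathbb E\xi_i^2$ has norm at most $v$ and trace at most $Tv$, where $T\ge1$, then

$$\mathbb P\Big(\big\|\textstyle\sum\xi_i\big\|_{op}>1/4\Big)\le CTe^{-c/v}. \tag{4}$$

### Upper bounds

Assume that $h^{2s}\le\ell\le1$, and that either $k=\infty$, or $m\ge1$ and $k^{-2m}\le\ell$.

Equip $S_k$ with the inner product $(\cdot,\cdot)$ and norm $|\cdot|$ of $J$. Operators and traces refer to this space, and scalars stand for multiples of the identity. Define $x_i$, $G_u$ and $\mathcal L$ by

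$$(x_i,\beta)=\langle X_i,\beta\rangle,\qquad(G_u\beta,\beta)=\|\beta\|_u^2,\qquad(\mathcal L\beta,\beta)=\|\beta\|^2.$$

Then $|x_i|\le1$, $G_u\le\mathcal L\le1$ and $G_u\le G_{u'}+|u-u'|^\tau\mathcal L$. The eigenvalues of $\mathcal L$ are the $1/\mu_j$. For $u\in[0,1]$ put

$$F_u=G_u+\ell,\qquad g_u(\beta)=\|\beta-\alpha_u\|_u^2+\ell J(\beta),$$

and let both vanish for other $u$. With $K_z(u)=h^{-1}K((u-z)/h)$, define

$$A_z=\int K_z(u)F_u\,du,\qquad B_z=\frac1h\int F_{z+hv}\,|dK|(v),\qquad\nu(z)=\|A_z^{-1/2}B_zA_z^{-1/2}\|_{op}.$$

Let $\bar\alpha_z$ minimize $\Lambda_z(\beta)=\int K_z(u)g_u(\beta)\,du$ over $S_k$.

Fix an interval $I$ from section 3.1, with left endpoint $z_0$, and let $\bar G$ be the average of $G_u$ over $I$. For $z\in I$,

$$A_z\gtrsim\bar G+\ell,\qquad\operatorname{tr}(\bar GA_z^{-1})\lesssim\sum_j\min\Big\{1,\frac{\mathbb E(\langle X,e_j\rangle^2\mid Z\in I)}{\ell\mu_j}\Big\}\lesssim\ell^{-\kappa}. \tag{5}$$

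The last bound follows from (3) by splitting the sum at $j=\ell^{-\kappa}$.

Let $\beta_I=\Pi_k\alpha_{z_0}$ and $y_z=\bar\alpha_z-\beta_I$. By (A.4),

$$g_u(\beta_I)\lesssim\ell\,(1+|u-z_0|/h)^2. \tag{6}$$

Hence, for $z\in I$,

$$\Lambda_z(\bar\alpha_z)+(A_zy_z,y_z)=\Lambda_z(\beta_I)\lesssim\ell. \tag{7}$$

**Lemma A.1** *For $z,u\in I$,*

$$\mathbb E\|\widehat\alpha_z-\bar\alpha_z\|_u^2\lesssim(nh)^{-1}\operatorname{tr}(G_uA_z^{-1})+\ell^{-2}e^{-cnh\ell}.$$

*Proof.* Let $\widehat A=n^{-1}\sum K_z(Z_i)(x_i\otimes x_i+\ell)$. Apply (4) to the centred versions of $n^{-1}K_z(Z_i)A_z^{-1/2}(x_i\otimes x_i)A_z^{-1/2}$, with $v=C/(nh\ell)$ and $T=C/\ell$. Apply the scalar Bernstein inequality to $\sum K_z(Z_i)$. Together they show that $\widehat A\ge A_z/2$ outside an event of probability at most $C\ell^{-1}e^{-cnh\ell}$. On that exceptional event the squared error is $O(1/\ell)$, because $\ell J(\widehat\alpha_z)\le4$ and $J(\bar\alpha_z)\lesssim1$.

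When $\widehat A\ge A_z/2$, we have $\widehat\alpha_z-\bar\alpha_z=\widehat A^{-1}(\xi+\zeta)$, where

$$\xi=\frac1n\sum K_z(Z_i)x_i\varepsilon_i,\qquad\zeta=\frac1n\sum K_z(Z_i)\big(x_i\langle\alpha_{Z_i}-\bar\alpha_z,X_i\rangle-\ell\bar\alpha_z\big).$$

Given the design, the covariance of $\xi$ is at most $\widehat A/(nh)$. Its contribution is therefore at most $2\operatorname{tr}(G_uA_z^{-1})/(nh)$.

The vector $\zeta$ is centred by the definition of $\bar\alpha_z$, so $\mathbb E|\zeta|^2\le2\Lambda_z(\bar\alpha_z)/(nh)\lesssim\ell/(nh)$. It remains to note that

$$\|\widehat A^{-1}\zeta\|_u^2\le\operatorname{tr}(G_u\widehat A^{-1})\,(\widehat A^{-1}\zeta,\zeta)\lesssim\operatorname{tr}(G_uA_z^{-1})\,|\zeta|^2/\ell.\qquad\square$$

By (5) and (7), $\int_I\|y_z\|_u^2\,du\lesssim h\ell$ for each fixed $z\in I$. The loss, however, involves the diagonal $z=u$. We reach it by the classical device of Sobolev's inequality in the parameter.

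**Lemma A.2** *We have $\int_I\|\bar\alpha_u-\alpha_u\|_u^2\,du\lesssim h\ell\big(1+\int_I\nu(z)\,dz\big)$.*

*Proof.* Since $K$ has bounded variation, $A_z$ and $\bar\alpha_z$ are Lipschitz in $z$. Differentiating the normal equation gives, almost everywhere,

$$A_zy_z'=\frac1{2h}\int\nabla g_{z+hv}(\bar\alpha_z)\,dK(v).$$

As $g_u$ is a nonnegative quadratic function, $(\nabla g_u(\beta),y)^2\le4g_u(\beta)(F_uy,y)$. Also $g_u(\bar\alpha_z)\le2g_u(\beta_I)+2(F_uy_z,y_z)$. The Cauchy–Schwarz inequality, (6) and (7) now yield

$$(A_zy_z',y_z')\le\frac{\nu(z)}h\int g_{z+hv}(\bar\alpha_z)\,|dK|(v)\lesssim\ell\,\big(h^{-1}+\nu(z)\big)^2 .$$

For $u\in I$,

$$\|y_u\|_u^2\le\|y_{z_0}\|_u^2+2\int_I\|y_z\|_u\|y_z'\|_u\,dz.$$

Integrate over $u\in I$ and use Cauchy–Schwarz in $u$, with $\int_I\|y\|_u^2\,du\lesssim h(A_zy,y)$. This bounds $\int_I\|y_u\|_u^2\,du$ as required, and (6) handles $\beta_I-\alpha_u$. $\square$

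**Lemma A.3** *We have $\int_I\nu\lesssim N$, where*

- *$N=1$ if $\log K$ is Lipschitz;*
- *$N=\sqrt{2\log(e/\ell)}$ if $K(v)=e^{-v^2/2}$;*
- *$N=\max\{4,(h^\tau/\ell)^\theta\}$ if $K$ has edge order $\delta$.*

*Proof.* In the first case $hB_z\lesssim A_z$. In the second, $|K'|\le NK$ on $[-N,N]$, and $|dK|$ has mass at most $2\ell$ elsewhere. Thus $hB_z\le NA_z+4\ell\lesssim NA_z$.

In the third case, by symmetry it suffices to treat the part $B_z^+$ of $B_z$ that comes from $v>0$. For $z\in I$ put

$$U_z=\ell+\frac1h\int_{z_0}^1K\big((u-z)_+/h\big)F_u\,du.$$

Then $U_z\lesssim A_z$ and $U_z'=B_z^+$.

Log-concavity gives, for almost every $v\in(0,1)$,

$$\frac{|K'(v)|}{K(v)}\le\frac2{1-v}\log\frac{K(v)}{K((1+v)/2)}\lesssim\frac1{1-v}.$$

So the range $v\le1-1/N$ contributes at most $CNU_z$ to $hB_z^+$.

The remaining range has $|dK|$-mass $K(1-1/N)\asymp N^{-\delta}$. For $v$ in that range and $v'\in[1-2/N,1-1/N]$,

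$$F_{z+hv}\le F_{z+hv'}+(2h/N)^\tau\mathcal L.$$

Average over $v'$, using $K(v')\ge K(1-1/N)$. This range contributes at most $NU_z+CN^{-\delta}(h/N)^\tau\mathcal L$. By the choice of $N$,

$$hB_z^+\lesssim N(U_z+\Xi),\qquad\Xi=\ell N^{2m}\mathcal L. \tag{8}$$

If $m=0$, then $\Xi\le U_z$ and the proof is complete. If $m\ge1$, we use a log-determinant as a potential, an idea familiar from recursive least squares (Lai and Wei, 1982). Let

$$\Phi(z)=\log\det\big(1+\Xi^{1/2}U_z^{-1}\Xi^{1/2}\big).$$

Since $U_z\ge\ell$, we have $0\le\Phi\le\sum_j\log(1+N^{2m}/\mu_j)\lesssim N$. Woodbury's identity gives

$$-\Phi'(z)=\operatorname{tr}\big[\big(U_z^{-1}-(U_z+\Xi)^{-1}\big)B_z^+\big].$$

Write $U_z^{-1}$ as $(U_z+\Xi)^{-1}$ plus a positive remainder. Use (8) for the first term, and bound the norm of the second by its trace:

$$\|(B_z^+)^{1/2}U_z^{-1}(B_z^+)^{1/2}\|_{op}\le CN/h-\Phi'(z).$$

The integral of the right side over $I$ is $O(N)$. $\square$

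Summing over the intervals $I$, the three lemmas and (5) give

$$R_n\lesssim N\ell+\frac{\ell^{-\kappa}}{nh}+\ell^{-2}e^{-cnh\ell}. \tag{9}$$

Take $\ell=h^{2s}$. In the three cases of Lemma A.3 take respectively

$$h=n^{-1/(2s+b)},\qquad h=(n\sqrt{\log n})^{-1/(2s+b)},\qquad h=n^{-1/(a+b)}.$$

In each case $nh\ell$ exceeds a positive power of $n$; in the third this follows from $(2s-\tau)\theta<2s\kappa$. The last term of (9) is then negligible, and the upper bounds of Theorems 2.1 and 2.2 follow.

For Proposition 3.1, $z$ is fixed within each $I$. Bounds (5)–(7) and Lemma A.1 then give (9) with $N=1$, for any kernel. $\square$

### The minimax lower bound

All our examples have the following form. There are finitely many *types*, each with a unit vector $u_\iota$ and a probability $p_\iota(z)$. Given $Z=z$, the curve is $\pm u_\iota$, with a fair sign, with probability $p_\iota(z)$. With the remaining probability it is zero. Hence

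$$\|\Gamma_z-\Gamma_u\|_{HS}\le\sum_\iota|p_\iota(z)-p_\iota(u)|.$$

The error is independent of the rest, with density $\cos^2(\pi x/2)$ on $[-1,1]$. If injective operators $\Gamma_z$ are wanted, it suffices to mix in a symmetric law with injective covariance, with a sufficiently small probability. For an interval $E$, we write $T_E$ for the tent function of height one on $E$.

Let $h=n^{-1/(2s+b)}$ and $D=\lceil h^{-2s\kappa}\rceil$. Take the types $e_1,\dots,e_D\in S_\infty$, each with probability $1/D$, and the slopes

$$\alpha_z=c_0h^s\sum_I\sum_{j\le D}\sigma_{Ij}T_I(z)e_j,\qquad\sigma_{Ij}\in\{0,1\}.$$

By (3), these models belong to $\mathcal P$ for small $c_0$.

The squared Hellinger distance between the error law and its translate by $t$ is $O(t^2)$. Changing one $\sigma_{Ij}$ therefore moves the law of the sample by $O(c_0^2nh^{2s+1}/D)=O(c_0^2)$ in squared Hellinger distance. There are of order $D/h$ coordinates, and they are orthogonal for the loss (1). Each has weight of order $h^{2s+1}/D$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $ch^{2s}=cn^{-\rho}$. $\square$

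### Lower bounds for the local estimator

We say that $(h,\ell,k)$ *loses* $\phi$ if some model of the above form in $\mathcal P$ satisfies

$$\int_0^1\mathbb P\big(\|\widehat\alpha_z-\alpha_z\|_z^2\ge c\phi\big)\,dz\ge c.$$

This implies $R_n\gtrsim\phi$. The *weight* of a type is the sum of the $w_i$ over the observations of that type. Given the design, $\widehat\alpha_z$ is symmetrically distributed about the *noiseless fit*, obtained by setting all $\varepsilon_i=0$.

**Lemma A.4** *Let $1/n\le h\le1$ and $\ell\le1$. Then $(h,\ell,k)$ loses each of the following quantities: (i) $k^{-2m}$, if $k<\infty$; (ii) $\ell$; (iii) $\min(k,\ell^{-\kappa},nh)/(nh)$.*

*Proof.* (i) The span of the first $k+q+2$ basis functions of $S_\infty$ contains a unit vector $e$ orthogonal to $S_k$ in $H$. Take $X=\pm e$ and $\alpha=e/\sqrt{J(e)}$. The loss is $1/J(e)\gtrsim k^{-2m}$.

(ii) Take the single type $e_1$ with probability $\ell$, and $\alpha=e_1/\sqrt{\mu_1}$. Its weight $W$ is at most $2\ell$ with probability at least $1/2$. The noiseless fit is $\alpha W/(W+\ell\mu_1)$. So the loss is at least $\ell/(9\mu_1)$ with probability at least $1/4$.

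(iii) Let $D=\lfloor\min(k,\ell^{-\kappa},nh)\rfloor$. Take $\alpha=0$ and the types $e_1,\dots,e_D$, each with probability $1/D$. Then

$$\langle\widehat\alpha_z,e_j\rangle=\frac{\sum_{i\text{ of type }j}\pm K_i\varepsilon_i}{\sum_{i\text{ of type }j}K_i+\ell\mu_j\sum_iK_i}.$$

Apply the Paley–Zygmund inequality to the number of observations of type $j$ within $h/2$ of $z$, and then to the sum of the errors. The squared numerator exceeds $cnh/D$ with probability at least $c$.

The denominator has mean $O(nh/D)$, because $\ell\mu_j\lesssim1/D$. By Markov's inequality, $\langle\widehat\alpha_z,e_j\rangle^2\gtrsim D/(nh)$ with probability at least some $c'>0$. With probability at least $c'/2$, this holds for a proportion at least $c'/2$ of the indices $j$. The loss at $z$ is the average of these squares. $\square$

We now make the example of section 4 precise. Let $C_0$ be a large constant. Call a positive integer $N$ *feasible* for $(h,\lambda)$ in either of two cases.

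**(a)** The support of $K$ is $[-1,1]$, $N$ is a power of two, $h\le1/C_0$, and

$$\lambda N^{2m+1+\tau}\le h^\tau K\big(1-\tfrac1{8N}\big).$$

We then put $r=1$ and $M=N$.

**(b)** The support of $K$ is $\mathbb R$, and there is an integer $r\ge1$ with $rh\le1/C_0$ such that, with $M=4Nr$,

$$K(v+w)\le e^{-Nw}K(v)\quad(v\ge r/2,\ w\ge0),\qquad\lambda M^{2m+1}N^{1+\tau}\le h^\tau K(r).$$

**Lemma A.5** *Let $\lambda=\max(\ell,h^{2s})$. If $N$ is feasible for $(h,\lambda)$, $k\ge M$ and $nh\lambda\ge C_0$, then $(h,\ell,k)$ loses $N\lambda$.*

*Proof.* **Step 1: the model.** Put $\gamma=\lambda M^{2m}$. In both cases $M\gamma\le(h/N)^\tau$. Write $e_0$ for $e_{M+1}$. The constant $c_0$ below is small and is chosen before $C_0$.

We describe the probabilities as functions of $v=z/h$, extended with period $4r$. The cells are $C_j=[(j-1)/N,j/N]$ for $1\le j\le M$, with midpoints $v_j$. The tents on $E_1=[1/4,3/8]$ and $E_0=[5/8,3/4]$ are extended with period one. The types are as follows.

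- *Centres:* $e_j$, with probability $c_0N\gamma T_{C_j}$, for $1\le j\le M$.
- *Link:* $(M+1)^{-1/2}(e_0+\dots+e_M)$, with probability $c_0M\gamma T_{E_1}$.
- *Anchor*, present only if $\ell<h^{2s}$: $e_0$, with probability $c_0\gamma T_{E_0}$.
- *Screens in case (a).* Let $Q=[v_-,v_+]$ be a dyadic subinterval of $[0,1]$ made of $2^l$ cells, and identify it with the set of their indices. Its *sites* are
$$Q^+=[v_++1,\ v_++1+|Q|/8],\qquad Q^-=[v_--1-|Q|/8,\ v_--1].$$
The type $2^{-l/2}\sum_{i\in Q}e_i$ has probability $c_0(h/N)^\tau2^{l\tau/2}(T_{Q^+}+T_{Q^-})$.
- *Screens in case (b).* Let $d$ be the distance on $\mathbb R/4r\mathbb Z$. Let $\chi$ be $0$ up to $1/4$, $1$ from $1/2$ on, and linear in between. For $1\le i\le M$, a further type $e_i$ has probability $p_*\,\chi\big(N(d(v,v_i)-r)\big)$, where $p_*=c_0N\gamma/K(r)$.

The slope is $\alpha_z=t\,\psi(z/h)\,e_0$, with $t=c_0M^{-m}$. If $\ell\ge h^{2s}$, take $\psi=1$. Otherwise take $\psi$ of period one, $4$-Lipschitz, with values in $[0,1]$, equal to $1$ on $E_1$ and to $0$ on $E_0$.

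**Step 2: the model belongs to $\mathcal P$.** A function with values in $[0,p]$ and Lipschitz constant $p/w$ has $\tau$-Hölder constant at most $pw^{-\tau}$.

The centres have disjoint supports. Together with the link and the anchor, they contribute $O(c_0)$ to the constant in (A.3). In case (a), the screens of level $l$ have disjoint supports and contribute $O(c_02^{-l\tau/2})$, which is summable. In case (b), $Mp_*\le c_0(h/N)^\tau$, so the screens contribute $O(c_0)$. The same bounds show that the total probability is $O(c_0)$.

By (3), $J(\alpha_z)\lesssim c_0^2$. If $\psi$ is not constant, then $\lambda=h^{2s}$. Since $\|e_0\|_u^2\le2c_0\gamma$,

$$\|\alpha_z-\alpha_u\|_u^2\lesssim c_0\gamma t^2(|z-u|/h)^{2s}=c_0^3|z-u|^{2s}.$$

So (A.1)–(A.4) hold for small $c_0$.

**Step 3: the noiseless fit.** Fix $z\in[rh,1-rh]$ such that $v=z/h$, reduced modulo $4r$, lies in the middle half of a cell $C_j$. These points form a set of measure at least $c$. The noiseless fit $\sum_{i=0}^M\beta_ie_i$ minimizes

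$$\Psi(\beta)=d_*\Big(t-\sum_{i=0}^M\beta_i\Big)^2+\sum_{i=0}^Md_i\beta_i^2+\sum_Qd_Q\Big(\sum_{i\in Q}\beta_i\Big)^2 .$$

Here $d_*$ is the weight of the link divided by $M+1$. The coefficient $d_i$ is $\ell J(e_i)$ plus the weight of the corresponding centre or anchor. In case (a), $d_Q$ is $2^{-l}$ times the weight of screen $Q$. In case (b) the last sum is absent, and $d_i$ also includes the weight of screen $i$.

In case (a), $d_Q=0$ whenever $j\in Q$, because the sites of $Q$ and their translates miss the window. Hence, in both cases, the minimizer satisfies

$$d_j\beta_j=d_*\Big(t-\sum_i\beta_i\Big),\qquad\min\Psi=td_*\Big(t-\sum_i\beta_i\Big)=td_j\beta_j. \tag{10}$$

In case (a), let $\mathcal W$ be the family of maximal dyadic intervals $Q$ with $|Q|\ge1/N$ and $\operatorname{dist}(v,Q)\ge|Q|/4$. This Whitney family partitions the cells other than $C_j$. It has at most four members of each level, since the parent of a member $Q$ is at distance less than $|Q|/2$ from $v$.

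Put $\Sigma=\sum_{Q\in\mathcal W}d_Q^{-1}$ in case (a), and $\Sigma=\sum_{i\ne0,j}d_i^{-1}$ in case (b). Write

$$t=\Big(t-\sum_i\beta_i\Big)+\beta_0+\beta_j+\sum_{i\ne0,j}\beta_i,$$

and in case (a) group the last sum along $\mathcal W$. Cauchy–Schwarz gives $t^2\le(d_*^{-1}+d_0^{-1}+d_j^{-1}+\Sigma)\min\Psi$. With (10),

$$\beta_j\ge\frac t{1+d_j(d_*^{-1}+d_0^{-1}+\Sigma)}. \tag{11}$$

**Step 4: the weights.** We show that with probability at least $1/2$,

$$d_j\lesssim\gamma,\qquad d_*^{-1}+d_0^{-1}+\Sigma\lesssim1/\gamma. \tag{12}$$

A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $4/\mu$. Both $nh$ and $nh\gamma$ are at least $C_0$. Each group of bounds below therefore holds with probability as close to one as we wish, once $C_0$ and the implied constants are large.

First, $\sum K_i\asymp nh$ by Chebyshev's inequality. Within $3h/4$ of $z$, the mean number of links is at least $cnhM\gamma$, so $d_*\gtrsim\gamma$. If the anchor is present, its mean count there is at least $cnh\gamma$. If it is absent, $\ell J(e_0)\gtrsim\gamma$. Either way $d_0\gtrsim\gamma$.

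Next, the sum of the $K_i$ over centre $j$ has mean $O(nh\gamma)$. In case (b), the probability of screen $j$ vanishes on $[v-r,v+r]$. The corresponding sum has mean at most

$$2nhp_*\int_r^\infty K\le2nhp_*K(r)/N\lesssim nh\gamma.$$

As $\ell\mu_j\lesssim\gamma$, Markov's inequality gives $d_j\lesssim\gamma$.

It remains to bound $\Sigma$. In case (a), each $Q\in\mathcal W$ has a site lying entirely within $1-|Q|/8$ of $v$. On that site $K_i\ge K(1-1/(8N))$. By feasibility, the mean count of screen $Q$ on it is at least

$$c\,nh\gamma\,2^{l+l\tau/2}/K\big(1-\tfrac1{8N}\big).$$

A union bound gives $d_Q\gtrsim\gamma2^{l\tau/2}$ for all $Q\in\mathcal W$ simultaneously. Hence $\Sigma\lesssim1/\gamma$.

In case (b), let $i\ne0,j$ and put $n_i=Nd(v,v_i)\in[3/4,2Nr]$. Screen $i$ has probability $p_*$ on an interval of length $1/(4N)$ lying within $\max\{r-(n_i-3/4)/N,\ r/2\}$ of $v$. On that interval the kernel is at least

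$$K(r)\,e^{\min(n_i-3/4,\,Nr/2)}\gtrsim K(r)\,e^{n_i/4}.$$

The mean count there is $nhp_*/(4N)\asymp nh\gamma/K(r)\ge nh\gamma e^{M/8}$. A union bound gives $d_i\gtrsim\gamma e^{n_i/4}$ for all these $i$. Each interval of length one contains a bounded number of the $n_i$, so again $\Sigma\lesssim1/\gamma$. This proves (12).

**Step 5: conclusion.** By (11), (12) and the symmetry of the noise, $\langle\widehat\alpha_z,e_j\rangle\gtrsim t$ with probability at least $1/4$. The true coordinate is zero, and centre $j$ has probability at least $c_0N\gamma/2$ at $z$. On this event,

$$\|\widehat\alpha_z-\alpha_z\|_z^2\gtrsim N\gamma t^2\asymp N\lambda.\qquad\square$$

**End of the proofs of Theorems 2.1 and 2.2.** Suppose that $\log K$ is not Lipschitz on $\mathbb R$, and consider any tuning, with $n$ large. Put

$$\lambda=\max(\ell,h^{2s},k^{-1/\kappa}),\qquad V=\min\{1,\lambda^{-\kappa}/(nh)\}.$$

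Let $N$ be the largest integer feasible for $(h,\lambda)$, or $N=1$ if there is none.

Along any subsequence on which $h^\tau/\lambda\to\infty$, feasible integers exist and $N\to\infty$. This is clear in case (a). In case (b), the slope of the concave function $\log K$ tends to $-\infty$, so each fixed $N$ has a suitable fixed $r$. More precisely,

$$N\gtrsim(h^\tau/\lambda)^\theta\ \text{ for edge order }\delta,\qquad N\gtrsim\sqrt{\log_+(h^\tau/\lambda)}\ \text{ for the Gaussian kernel}. \tag{13}$$

For the Gaussian kernel take $r=2N$, and note that then $rh\lesssim h\sqrt{\log(1/h)}$.

We claim that the tuning loses $\phi=\max(V,N\lambda)$. It loses $V$ by Lemma A.4(iii), so suppose that $N\lambda>V$. We always have $N\le\lambda^{-1/(2m+1+\tau)}$. There are three cases.

- If $\lambda=k^{-1/\kappa}$, then $N\lambda\le\lambda^{1-\kappa}=k^{-2m}$, and Lemma A.4(i) applies.
- Otherwise, if no integer is feasible, then $\lambda\gtrsim h^\tau\gg h^{2s}$. So $\lambda=\ell$, and Lemma A.4(ii) applies.
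- In the remaining case, feasibility gives $M\le\lambda^{-\kappa}\le k$ and $\lambda\le h^\tau$. From $V<N\lambda\le1$ we get
$$nh\lambda>\lambda^{-\kappa}/N\ge h^{-c}, \tag{14}$$
and Lemma A.5 applies.

It remains to bound $\phi$ from below. We may assume $V<1$. Write $\lambda=\omega h^{2s}$ with $\omega\ge1$, so that $V=\omega^{-\kappa}h^{-b}/n$. Then

$$\phi^{2s+b}\ge(N\lambda)^bV^{2s}=N^b\omega\,n^{-2s}. \tag{15}$$

Along any subsequence on which $\omega$ is bounded, $h^\tau/\lambda\to\infty$ and so $N\to\infty$. Hence $n^\rho\phi\to\infty$, which completes the proof of Theorem 2.1.

For the Gaussian kernel we may assume $h^{2s}\le n^{-\rho/2}$, since $\phi\ge h^{2s}$. Then $h^\tau/\lambda\ge n^c/\omega$. Either $\omega\ge n^{c/2}$, or $N\gtrsim\sqrt{\log n}$ by (13). In both cases (15) gives $\phi\gtrsim n^{-\rho}(\log n)^{(1-\rho)/2}$.

For edge order $\delta$, (13) gives $N\lambda\gtrsim\omega^{1-\theta}h^a$. Therefore

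$$\phi^{a+b}\ge(N\lambda)^bV^a\gtrsim\omega^{b(1-\theta)-a\kappa}\,n^{-a}\ge n^{-a},$$

because $b(1-\theta)-a\kappa=\theta(2m+\delta+\tau-\kappa\tau)\ge0$. This completes the proof of Theorem 2.2. $\square$

### Proof of Theorem 3.2

We may assume that $L=|\mathcal G_n|\ge2$. Number the pairs $g=0,\dots,L-1$. By the preceding proof, pair $g$ loses $n^{-\rho_\delta}$ in a model from Lemma A.4(ii), Lemma A.4(iii) or Lemma A.5.

In that model, replace each basis function $e_j$, $j\ge1$, by $e_{Lj+g}$. Divide the probabilities by $L$ and multiply the slope by $cL^{-m-1}$. Let $P_n$ have all these types together, with the sum of the $L$ slopes. By (3) and the orthogonality of the groups, $P_n\in\mathcal P$.

Each curve lies in the span of one group, and $J$ is diagonal. Criterion (2) therefore splits into $L$ separate criteria, and the loss is the sum of the losses of the groups.

Within group $g$, the mean counts have been divided by $L$, and the $\mu_j$ multiplied by factors between $c$ and $CL^{2m}$. This changes the three arguments only by powers of $L$:

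- In Lemma A.4(ii), the shrinkage factor is still at most $2/3$ with probability at least $1/2$.
- In Lemma A.4(iii), the Paley–Zygmund probability is at least $c/L$, and Markov's inequality is used at that level.
- In Lemma A.5, (14) gives $nh\lambda\ge n^{c\eta}\gg L$, so Step 4 still applies. The denominator in (11) is $O(L^{2m+1})$.

Let $O_g$ be the set of $z$ at which the estimator tuned with pair $g$ has $\|\widehat\alpha_z-\alpha_z\|_z^2\ge L^{-C}n^{-\rho_\delta}$. For a suitable $C$, its Lebesgue measure satisfies $\mathbb E|O_g|\ge L^{-C}$.

The event $\{z\in O_g\}$ depends only on the observations with $|Z_i-z|\le h$. A binomial law with success probability $p$ is within $p$ in total variation of the Poisson law with the same mean (Barbour and Hall, 1984). The samples in two disjoint windows are thus within $4h$ in total variation of two independent Poisson processes.

It follows that the indicators of $\{z\in O_g\}$ and $\{z'\in O_g\}$ have covariance $O(h)$ when $|z-z'|>2h$. Hence $\mathrm{Var}|O_g|\lesssim h\le n^{-\eta}$. By Chebyshev's inequality and a union bound, $|O_g|\ge L^{-C}/2$ for all $g$, except with probability $O(L^{2C+1}n^{-\eta})=o(1)$. On this event every pair has loss at least

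$$\tfrac12L^{-2C}n^{-\rho_\delta}=n^{-\rho_\delta-o(1)}.\qquad\square$$
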